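\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{asmp}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\nr}{n_{\mathrm r}}
\newcommand{\ls}{l_{\mathrm s}}
\newcommand{\ld}{l_{\mathrm d}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{\LARGE\bf Recovering a Connected Network and Its Communities\\ from the Opinions of One Gossiping Agent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what one agent can learn from its own opinions in gossip dynamics. The agent records its opinion at every step. It does not see whom it meets, and no signal or noise is injected. We prove that, when there are at least three regular agents and they form a connected graph, the law of this record determines the network up to isomorphism. This holds for every regular agent, with or without stubborn agents, and from every deterministic initial state that is not a fixed point. If two stubborn agents with links disagree, one infinite trajectory suffices. In that case, for assortative two-community stochastic block models under mild density conditions, a rule that each agent applies to its own record achieves exact recovery whenever exact recovery is possible from the graph itself. The stubborn agents may treat both communities alike. The rule is an exhaustive search, and its observation time is finite but not explicit. We also show that identifying a network can require stationary moments of order linear in its size.
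\end{abstract}

\section{Introduction}
Communities often have to be inferred from a process running on a network whose edges are hidden. For gossip dynamics over a stochastic block model (SBM), Xing and Johansson~\cite{XJ} showed that one trajectory can reveal almost all labels. Their second algorithm computes one number from each agent's own history, its time average, and clusters these numbers. Its guarantee assumes that the stubborn agents pull the two communities toward different values.

Suppose instead that the stubborn agents and the initial state treat the communities alike. Averaged over the random graph, an agent's history then has the same law in both communities. Can the agents still find their labels, each from its own history alone? We show that they can, given enough time, because the history determines the sampled graph and the agent's place in it.

\subsection{Related Work}
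The detection methods in~\cite{XJ,XHFJ,XJ2} and the identification method in~\cite{WSL} use the states of all agents. In~\cite{BCN,BCM}, agents start an averaging process from random values and label themselves locally, with approximate guarantees for the SBM. Other decentralized methods prescribe their own update rules~\cite{MMM} or delete edges~\cite{Cou}. When the graph is observed, the threshold for exact recovery is known~\cite{ABH,MNS}.

The closest work concerns observing a process at one vertex. The return times of a random walk do not determine the graph, or even its spectrum~\cite{BKLRT}. Benjamini, Helman Tov, and Zhukovskii~\cite{BHZ} showed that the noisy voter model, observed at one vertex, distinguishes almost all pairs of graphs. They conjectured that it distinguishes all pairs apart from stars. We prove a statement of this stronger kind for gossip dynamics. It does not settle their conjecture.

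Our proof borrows the idea of spreading control through a network by commutators from quantum control~\cite{BBBG}. It also uses a variant of the friends-and-strangers graphs of~\cite{DK}.

\subsection{Contributions}
Theorem~\ref{thm:id} shows that the law of one agent's opinions identifies every connected network with at least three regular agents, unless the process starts at a fixed point. No opinion has to be generic. The main obstacle is that two agents who meet leave with equal opinions, so their identities cannot be tracked through the meeting. A combinatorial result (Lemma~\ref{lem:swap}) shows that this ambiguity never hides the graph.

Theorem~\ref{thm:sbm} gives exact recovery, without extra communication, down to the threshold for an observed graph. Apart from mild density conditions, it needs only two stubborn links with different opinions. The guarantees in~\cite{XJ} are for almost exact recovery. They need a diverging ratio of link probabilities and a community bias in the initial or stubborn opinions. They come with polynomial time bounds, however, and ours does not.

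Theorem~\ref{thm:mom} shows that no fixed order of stationary moments identifies all networks.

\subsection{Outline}
Sections~\ref{sec:pre} and~\ref{sec:prob} give the model and the problem. Section~\ref{sec:main} presents the algorithm and the results. Section~\ref{sec:proof} proves Theorem~\ref{thm:id}, and Section~\ref{sec:concl} concludes.

\noindent\textbf{Notation.} We write $A_{ij}=1$ or $i\sim j$ if $i$ and $j$ are adjacent, and $A_{ij}=0$ otherwise. The indicator of a set $D$ is $1_D$, and $[K,L]=KL-LK$. An event holds with high probability (w.h.p.) if its probability tends to one.

\section{Preliminaries}\label{sec:pre}
\subsection{Gossip Model}
A \emph{network} consists of a simple graph on a finite set $V$ of regular agents, an observed agent $o\in V$, and finitely many edges from regular agents to stubborn agents, whose opinions are fixed. We call the latter edges \emph{stubborn links}, and reserve the word \emph{neighbor} for regular agents. Let $s_i(z)$ be the number of stubborn links at $i$ with opinion $z$, and let $\alpha$ be the total number of edges. Two networks are \emph{isomorphic} if a bijection between their regular agents preserves $o$, adjacency, and the functions $s_i$.

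The state is $X(t)\in\RR^V$. At each step an edge is drawn uniformly and independently, and each regular endpoint adopts the mean of the two endpoint opinions. We observe $Y(t)=X_o(t)$. A state is \emph{frozen} if no edge changes it.

\subsection{SBM with Stubborn Agents}
The SBM-S of~\cite{XJ} has two communities of $\nr/2$ regular agents. Edges are independent, with probability $\ls$ inside a community and $\ld$ across. Regular agent $i$ is linked to stubborn agent $j$ with probability $[L^{(\mathrm s)}]_{ij}$. The stubborn opinions form a vector $z^{(\mathrm s)}$.

\section{Problem Formulation}\label{sec:prob}
An algorithm is \emph{agentwise} if its labels have the form
\[
\hat{\mathcal C}_i=f(X_i(0),\dots,X_i(T)),
\]
with the same $f$ for all $i$. It achieves \emph{exact recovery} if w.h.p.\ all labels are correct, up to one global exchange of the two labels.

\emph{Problem:} Determine what $Y$ reveals about the network, and when an agentwise algorithm can achieve exact recovery in the SBM-S.

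\section{Detection Algorithm and Performance}\label{sec:main}
We use two assumptions.

\begin{asmp}\label{as:conn}
The graph on $V$ is connected, and $|V|\ge3$.
\end{asmp}
\begin{asmp}\label{as:two}
There are two stubborn links with different opinions.
\end{asmp}

\begin{rmk}\label{rmk:erg}
Under both assumptions no state is frozen, and the process is ergodic (cf.~\cite{ACFO}). Indeed, the linear part $Q$ of an update strictly shortens every vector that it does not fix, and only zero is fixed by all of them. Hence $\EE\|Q\xi\|^2\le(1-\gamma)\|\xi\|^2$ for some $\gamma>0$, and copies driven by the same edges approach each other geometrically. So there is a unique stationary law, and it has compact support. Time averages of a polynomial in $Y(t),\dots,Y(t+k)$ converge to its stationary mean almost surely, with mean square error $O(1/T)$.
\end{rmk}

\begin{thm}\label{thm:id}
Consider two networks satisfying Assumption~\ref{as:conn}. Suppose that either

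(i) both start from deterministic states that are not frozen, or

(ii) both satisfy Assumption~\ref{as:two} and are stationary.

\noindent If the processes $(Y(t))_{t\ge0}$ have the same law, then the networks are isomorphic.
\end{thm}

The proof is in Section~\ref{sec:proof}.

\begin{rmk}
The sizes, stubborn opinions, and initial states of the two networks are not assumed equal. Under both assumptions, Remark~\ref{rmk:erg} shows that one infinite trajectory of $Y$ determines the network almost surely. Case (i) allows networks without stubborn agents, but it concerns the law of $Y$ and not a single trajectory.
\end{rmk}

Bounded random vectors are determined by their moments. By Theorem~\ref{thm:id}, finitely many stationary moments therefore separate any finite list of nonisomorphic networks satisfying both assumptions. This makes Algorithm~\ref{alg} well defined.

\begin{algorithm}[t]
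\caption{(Recovery from an Agent's Own Opinions)}\label{alg}
\small\textbf{Input:} $X_i(0),\dots,X_i(T)$, $\nr$, and $z^{(\mathrm s)}$.\\
\textbf{Output:} A network and a label $\hat{\mathcal C}_i$.
\begin{algorithmic}[1]
\STATE List, up to isomorphism, all networks on $\nr$ regular agents and the given stubborn agents that satisfy Assumptions~\ref{as:conn} and~\ref{as:two}.
\STATE Choose finitely many monomials in $Y(0),Y(1),\dots$ whose stationary means separate the list.
\STATE Compute their time averages along $X_i$, and select the network whose means are nearest.
\STATE Find a minimum bisection of its regular agents. Return label $1$ if the side containing $o$ spans more edges than the other side, and label $2$ otherwise.
\end{algorithmic}
\end{algorithm}

For independent binomial variables, put
\[
\beta=\PP\{\mathrm{Bin}(\nr/2,\ld)\ge\mathrm{Bin}(\nr/2,\ls)\}.
\]
For $\ls>\ld$, exact recovery from the observed graph is possible if and only if $\beta=o(1/\nr)$ \cite[Theorem~2.5]{MNS}. When $\ls=a\log\nr/\nr$ and $\ld=b\log\nr/\nr$, the threshold is $\sqrt a-\sqrt b=\sqrt2$.

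\begin{thm}\label{thm:sbm}
Consider an SBM-S with $\ld<\ls\le2/3$ and $\nr^2\ld\to\infty$, in which Assumption~\ref{as:two} holds w.h.p. Let $|X_i(0)|\le c_x$ for all $i$.

(i) If $\beta=o(1/\nr)$, there is a finite $T_0(\nr,z^{(\mathrm s)},c_x)$ such that Algorithm~\ref{alg}, run by every regular agent with $T\ge T_0$, achieves exact recovery.

(ii) If $\beta$ is not $o(1/\nr)$, the rows of $L^{(\mathrm s)}$ are equal, and $X(0)=0$, then no agentwise algorithm achieves exact recovery, whatever $T$ is.
\end{thm}

\emph{Proof:} (i) Since $\beta\ge(1-\ls)^{\nr/2}$, each community is above the Erd\H{o}s--R\'enyi connectivity threshold. An edge joins the communities w.h.p., so Assumption~\ref{as:conn} holds w.h.p. The list in the algorithm is finite. By Remark~\ref{rmk:erg}, Chebyshev's inequality, and a union bound, we can choose $T_0$ so that, on every listed network, all agents select correctly with probability at least $1-1/\nr$.

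Under a uniform prior, the minimum bisections are the maximizers of the posterior. If there are several, every estimator fails with conditional probability at least $1/2$. The cited theorem thus implies that the planted partition is w.h.p.\ the unique minimum bisection. The edge counts of its sides are independent binomials with diverging variance, so they differ w.h.p. All agents then give label $1$ to the same side.

(ii) The trajectory can be simulated from the graph on $V$ without the labels. A successful agentwise algorithm would therefore contradict the cited theorem.\hfill\QED

\begin{thm}\label{thm:mom}
For every $k\ge1$, there are two nonisomorphic networks with $O(k)$ agents, satisfying both assumptions, whose stationary moments $\EE\{Y(t_1)\cdots Y(t_q)\}$ agree for all $q\le k$ and all times.
\end{thm}

\emph{Proof:} By~\cite{CFI}, there are nonisomorphic vertex-colored graphs with $O(k)$ vertices that satisfy the same sentences of first-order logic with counting and $k+2$ variables. Add to each a vertex $o$ of a new color, adjacent to all others. This preserves the equivalence. Give every vertex one stubborn link whose opinion encodes its color.

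Start from $X(0)=0$. We claim that, for $q+r\le k$ and $t_1,\dots,t_q\le t$, the moment
\[
\EE\{Y(t_1)\cdots Y(t_q)X_{i_1}(t)\cdots X_{i_r}(t)\}
\]
depends on the network and the tuple $(i_1,\dots,i_r)$ only through the type of the tuple in this logic. Use induction on $t$. Move any factor $Y(t)$ into the tuple as $o$, and condition on the last edge. The result is a sum over extensions of the tuple by one or two vertices. Each term is a combination of moments at time $t-1$, determined by the type of the extension. Tuples of equal type have equally many extensions of each type, which proves the claim. Now shift all times to infinity.\hfill\QED

\section{Proof of Theorem~\ref{thm:id}}\label{sec:proof}
Primes refer to the second network. A \emph{word} is a finite sequence of edges, and its \emph{output} is the sequence of values of $Y$ along it. We show that the passive record determines the results of experiments that overwrite opinions, first near $o$ and then everywhere. We then show that these experiments determine the network.

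\subsection{Reduction to Finitely Many States}
Call two compactly supported initial laws \emph{equivalent} if they give the same law of $Y$.

\begin{lem}\label{lem:fin}
If an equivalent pair exists, then a finitely supported one exists.
\end{lem}

\emph{Proof:} Equivalence is the equality of countably many moments. So, after $L$ steps from an equivalent pair, the conditional laws of $X(L)$ and $X'(L)$ given the output are equivalent for almost every output.

Let $r$ be least such that some equivalent pair is carried by finitely many affine subspaces of dimension at most $r$, and suppose $r\ge1$. One of them, $M$, has dimension $r$, and its mass is not carried by finitely many proper affine subspaces. Take a nonzero direction $\xi$ of $M$ and an agent $i$ nearest to $o$ with $\xi_i\ne0$. Averaging along a shortest path from $i$ to $o$ is a word, of length $L$ say, whose output is not constant on $M$.

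On each subspace, each word of length $L$ has an affine output. Those outputs that are constant form a finite set. By the choice of $M$, the output avoids this set with positive probability. Given such an output, the initial state, and hence the final state, lies in finitely many subspaces of dimension below $r$. This contradicts minimality.\hfill\QED

In both cases of the theorem, we may thus start from equivalent, finitely supported laws $\rho,\rho'$ without frozen atoms.

\subsection{From Observation to Experiment}
A network has \emph{type I} if $o$ has at least two neighbors, and then we put $h=o$. Otherwise it has \emph{type II}, and $h$ is the only neighbor of $o$. Let $S$ be the set of neighbors of $h$, write $|S|=m+1\ge2$, and let $U=V\setminus(S\cup\{h\})$. The agents of $S\setminus\{o\}$ are \emph{ports}.

A \emph{configuration} is a vector in $\RR^U$ together with a naming of $S$ by $0,\dots,m$. In type II, $o$ must be named $0$. We consider finitely supported signed measures on the disjoint union of the two configuration spaces, and define linear operators by their action on point masses. For $k\in U\sqcup U'$, the operator $E^k_{ab}$ changes the opinion of $k$ from $a$ to $b$. It gives zero if $k$ does not hold $a$ or belongs to the other network. The \emph{basic operators} are:
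\begin{itemize}
\item the permutations of port names;
\item the sum $H$ of the updates along all edges that avoid $S\cup\{h\}$;
\item $B^j_{yb}=s_j(y)I+\sum_{k\in U,\,k\sim j}E^k_{yb}$, for a port name $j$ and $y,b\in\RR$;
\item $J_{ij}=A_{ij}(I+\tau_{ij})$, where $\tau_{ij}$ exchanges the port names $i$ and $j$.
\end{itemize}

\begin{lem}\label{lem:red}
The networks have the same type and the same $\alpha$, $m$, $s_o$, and $s_h$. There are finitely supported probability measures $\mu,\mu'$ on their configurations such that every product of basic operators maps $\mu-\mu'$ to a measure of total mass zero.
\end{lem}

\emph{Proof:} Call a finitely supported signed measure on $\RR^V\sqcup\RR^{V'}$ \emph{null} if it gives weight zero to every finite output. Thus $\rho-\rho'$ is null. We use two tools.

\emph{Filtering.} Run a null measure for $t$ steps and keep only the words with a prescribed output, each with its weight $\alpha^{-t}$ or $(\alpha')^{-t}$. The resulting measure is null.

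\emph{Interpolation.} Suppose the atoms depend affinely on a parameter and the weights are fixed. The output moments are polynomials in the parameter. So nullity at infinitely many points of a line extends to the line, and nullity on a dense set extends everywhere.

A parameter is \emph{generic} if it avoids countably many specified proper affine subspaces. Distinct affine functions occurring below then take distinct values.

\emph{Step 1: naming two agents.} Suppose $h$ and agent $0$ hold $p_0$, and $j\in S$ holds $a_0\ne p_0$. A \emph{loop at $j$} is the word $\{h,j\},\{h,0\}$. Repeated loops give
\begin{equation}\label{eq:loop}
p_{k+1}=\frac{3p_k+a_k}{4},\qquad a_{k+1}=\frac{p_k+a_k}{2}.
\end{equation}
All these numbers are distinct, and $2p_k+a_k$ is constant. A loop outputs $a_{k+1},p_{k+1}$ in type I and $p_k,p_{k+1}$ in type II. Let $Z$ be the set of opinions of stubborn links at $o,h,o',h'$.

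Order the networks so that the first has type I if either does. Take an atom of $\rho$ and any naming. If $h,0,1$ agree, relay a different opinion to them from its nearest source along a shortest path. This changes exactly one of the three. Once they do not all agree, one of the words $\{h,0\}$ and $\{h,1\},\{h,0\}$ leads to $x_h=x_0\ne x_1$. Filter by the output of this preparation, followed by that of many loops at $1$.

For large $k$, the numbers in~\eqref{eq:loop} avoid $Z$. With the type I output, every step of a surviving word then joins $o$ to a neighbor, and consecutive partners differ. So both networks have type I. With the type II output, the second step of a late loop must be $\{o,h\}$. The first step of the next loop must then join $h$ to another neighbor.

In either case, from some time on, the only new values are the $p_k$ and $a_k$, and each is left with exactly one agent of $S$. Eventually they also differ from all values present at that time. Each surviving atom then has unique holders of $p_k$ and $a_k$ in $S$, which we name $0$ and $1$, and a unique continuation.

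Each further loop multiplies the masses in the two networks by $\alpha^{-2}$ and $(\alpha')^{-2}$. These masses are equal and positive, so $\alpha=\alpha'$. We drop such common factors from now on. By interpolation, we may replace $(p_k,a_k)$ by any $(p,v_1)$ with $2p+v_1=2p_k+a_k$.

\emph{Step 2: naming the others.} Consider a null measure in which $h$ and $0$ always hold $p$. Start~\eqref{eq:loop} from $(p,a)$ with $a\ne p$, and suppose:

$(*)$ None of $p_0,p_1,a_1,p_2,a_2,\dots$ lies in $Z$ or is held by an agent of $S$ other than $0$.

Filter by the output of two or more loops. In each loop, $h$ must meet a holder of the current $a_k$ and then agent $0$. The second loop forces the first partner to have been regular. So the surviving words are exactly the repeated loops at one holder of $a$ in $S$. By interpolation, we get a null measure by choosing such a holder in all possible ways and replacing $(p,a)$ by any $(\tilde p,v)$ with $2\tilde p+v=2p+a$. Call this \emph{releasing} $a$.

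Suppose now that agents $0,\dots,r$ are named, with $r\ge1$. Suppose their opinions $(p,v_1,\dots,v_r)$ range over a hyperplane on which $2p+\sum_iv_i$ is constant, $h$ holds $p$, and all other opinions are fixed. The \emph{$i$th slope} of an affine function is its derivative when $v_i$ grows at rate $1$ and $p$ falls at rate $1/2$. For a constant $a$, the numbers in $(*)$ have negative slopes, while the values that they must avoid have nonnegative slopes. So $(*)$ holds generically. Releasing $a$ names an agent $r+1$ and gives a null family of the same kind.

Choose an atom in a network with the larger $|S|$, and release its remaining values on $S$ in turn. Positive mass survives in that network, hence in both. So $m=m'$.

Let $\Lambda_C$ be the set of $u=(p,v_1,\dots,v_m)$ with $2p+\sum_iv_i=C$. For a measure $\nu$ on configurations, let $\nu\otimes u$ be the measure on states in which $h,0$ hold $p$ and each $i\ge1$ holds $v_i$. Call $\nu$ \emph{$C$-null} if $\nu\otimes u$ is null for all $u\in\Lambda_C$. We have constructed probability measures $\mu,\mu'$ whose difference is $C$-null for some $C$.

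\emph{Step 3: stubborn links at $o$ and $h$.} For generic $u$, the output $(p+z)/2,(3p+z)/4$ selects a stubborn link of opinion $z$ at $o$, followed by $\{h,0\}$. In type II, the output $p,(3p+z)/4$ does the same at $h$. Comparing masses gives $s_o=s'_{o'}$ and $s_h=s'_{h'}$.

If $Z\ne\emptyset$, repeating such a word replaces $p$ by $z+(3/4)^k(p-z)$ and changes nothing else. By interpolation, every $C$-null measure is then $\tilde C$-null for all $\tilde C$.

\emph{Step 4: the basic operators.} It remains to show that each basic operator maps a $C$-null measure $\nu$ to a $\tilde C$-null measure, for some $\tilde C$. Take $u\in\Lambda_C$ generic. If $Z\ne\emptyset$, take $C$ generic too.

Permutations of $1,\dots,m$ preserve $\Lambda_C$. In type I, filtering by a meeting of $h$ with $1$ exchanges the roles of $0$ and $1$, and acts bijectively on $\Lambda_C$. This gives all permutations of port names. So we need to treat $B^j_{yb}$ and $J_{ij}$ only for $i,j\ge1$.

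In type I, filter by one step in which $Y$ does not change. This selects the idle edge $\{h,0\}$ and all edges that avoid $h$.

In type II, filter by the three-step output $p,p,(3p+v_1)/4$. After two steps $h$ must hold $(p+v_1)/2$, whose first slope is $1/4$. Two changes of its opinion would give slope $-1/8+c_1/4+c_2/2$ with $c_1,c_2\in\{0,1\}$, which is not $1/4$. So $h$ changes once, by meeting agent $1$ while that agent holds $v_1$. The other step is one of the following:
\begin{itemize}
\item earlier, and either $\{h,0\}$ or an edge avoiding $o,h,1$;
\item later, and either $\{h,1\}$ or an edge avoiding $o,h$.
\end{itemize}
The net effect is a loop at $1$, followed by no update (weight $2$) or by an edge avoiding $o,h$ (weight $1$ if it contains agent $1$, and $2$ otherwise). The loop is an affine bijection of $\Lambda_C$, so we rename its image $u$.

In both types we have applied at most one further update to $\nu\otimes u$. Erase the names $1,\dots,m$, and reassign them by releasing the entries of one of these lists:
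\begin{enumerate}
\item $(v_1,\dots,v_m)$;
\item the same list with $v_j$ replaced by $b=(v_j+y)/2$, where $y$ was fixed before $u$;
\item the same list with $v_i$ and $v_j$ both replaced by their mean.
\end{enumerate}

We check the first release. Atoms in which agent $0$ was updated occur only in type I. They have no holder of $p$ in $S$, so the first loop removes them. In the other atoms, the opinion of the former agent $i\ge1$ has $i$th slope at least $1/2$, while every number in $(*)$ has all slopes at most $1/4$. These numbers avoid $Z$ by the choice of $C$ and $u$. So $(*)$ holds, and Step 2 covers the later releases.

Up to nonzero constants, the three lists yield $(I+H)\nu$, $B^j_{yb}\nu$, and $J_{ij}\nu$. The first and third are $C$-null, and hence so is $H\nu$. The second is $(C+y-b)$-null for generic $b$, and so for all $b$ by interpolation.\hfill\QED

\subsection{Reaching Every Agent}
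Call a measure on configurations \emph{balanced} if every product of basic operators, including the empty one, gives it total mass zero. Call an operator \emph{admissible} if it preserves balanced measures. Basic operators are admissible, as are linear combinations and products of admissible operators. An operator is also admissible if, on each balanced measure, it agrees with some admissible operator.

For a function $f$ on $U\sqcup U'$, put $R^f_{ab}=\sum_kf(k)E^k_{ab}$. Let $\Phi$ be the vector space of those $f$ for which every $R^f_{ab}$ is admissible.

\begin{lem}\label{lem:ctrl}
The constant $1$ and the functions $k\mapsto s_k(z)$ belong to $\Phi$. The projections onto a given multiset of opinions on $U$ are admissible.
\end{lem}

\emph{Proof:} If $c\notin\{a,b\}$ does not occur in a measure, then on that measure
\[
[R^f_{cb},R^g_{ac}]=R^{fg}_{ab}.
\]
So $\Phi$ is closed under products. Call multiplication by a constant depending on the network a \emph{scalar}. Scalars cancel in commutators, which gives a second consequence:

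$(**)$ If $R^f_{ab}$ is admissible up to an added scalar for all $a\ne b$, then $f^2\in\Phi$.

Since $\Phi$ is an algebra of functions on a finite set, it contains $1_D$, where $D$ is the union of the supports of its elements. Applying $(**)$ to $\sum_jB^j_{yb}$ shows that $D$ contains all agents of $U\sqcup U'$ adjacent to a port.

The operator $R^{1_D}_{aa}$ counts the holders of $a$ in $D$. By polynomial interpolation, the projections onto a given multiset of opinions on $D$ are admissible. So is the part of $H$ that changes this multiset by replacing one $a$ with $b\ne a$. An edge inside $D$ changes zero or two entries of the multiset. With $y=2b-a$, that part therefore equals
\[
\sum_{j\in D}E^j_{ab}F_j,\qquad
F_j=s_j(y)I+\sum_{k\notin D,\,k\sim j}E^k_{yb},
\]
where $k$ ranges over $U\sqcup U'$.

Fix a finite set of values containing $a,b$. For a matrix $M$ indexed by it, put $M^j=\sum_{c,d}M_{dc}E^j_{cd}$. Each $F_j$ commutes with all $E^i_{cd}$ with $i\in D$. Taking commutators with $R^{1_D}_{cd}$ shows that the matrices $M$ for which $\sum_{j\in D}M^jF_j$ is admissible form a Lie ideal. This ideal contains an off-diagonal matrix unit, hence every traceless matrix. The trace can be adjusted at a value that does not occur in the measure at hand, so every $M$ is allowed.

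Take $M$ to be the identity on the values that occur. Then $R^g_{yb}$ is admissible up to a scalar for all $y\ne b$, where $g$ vanishes on $D$ and elsewhere counts neighbors in $D$. By $(**)$ and the definition of $D$, we have $g=0$. Connectivity now gives $D=U\sqcup U'$. Thus $F_j=s_j(y)I$, and arbitrary choices of $M$ show that $k\mapsto s_k(y)$ lies in $\Phi$.\hfill\QED

\subsection{A Lemma on Bijections}
Let $\varphi$ be a bijection between the vertex sets of graphs $G$ and $G'$. A pair $\{i,j\}$ is a \emph{defect} of $\varphi$ if $A_{ij}\ne A'_{\varphi(i)\varphi(j)}$. A \emph{move} exchanges the images of a defect. Moves are reversible.

\begin{lem}\label{lem:swap}
Let $G,G'$ be vertex-colored graphs of equal order. Suppose a real function $c$ on the bijections satisfies:

(a) $c(\varphi)=0$ unless $\varphi$ preserves colors;

(b) every move multiplies $c$ by $-1$;

(c) $\sum_\varphi c(\varphi)\ne0$.

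\noindent Then there is a color-preserving isomorphism.
\end{lem}

We need two classical facts. A \emph{module} is a vertex set to which each outside vertex is joined either completely or not at all. Suppose $G$ has at least two vertices, and both $G$ and its complement are connected.
\begin{itemize}
\item By Gallai's theorem~\cite{Gal}, the maximal proper modules partition the vertices. Call a pair \emph{outer} if it meets two of them. The theorem also states that any two outer edges are linked by a chain of edges in which consecutive members have the form $\{i,j\},\{j,k\}$ with $i\not\sim k$.
\item By Seinsche's theorem~\cite{Sei}, every such graph has an induced path on four vertices.
\end{itemize}
Applying the second fact to one vertex from each maximal module gives an induced four-vertex path $P$ all of whose pairs are outer.

\emph{Proof of Lemma~\ref{lem:swap}:} Use induction on the order. One vertex is immediate.

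Partition $V(G)$ into at least two blocks. By (c), we can prescribe the images of the blocks so that the corresponding sum of $c$ is nonzero. Each block is then isomorphic to its image, with colors. Indeed, fix $\varphi$ outside the block so that the remaining sum is nonzero, and apply induction.

For each pair $\{i,j\}$, condition (b) gives
\[
\sum_\varphi c(\varphi)\bigl(A_{ij}-A'_{\varphi(i)\varphi(j)}\bigr)=0.
\]
Summing over pairs shows that $G$ and $G'$ have equally many edges. If $G$ or its complement is disconnected, take two blocks with no edges or all edges between them. The edge count forces the same relation between their images, and we are done.

Otherwise take $P$ as above. Any three vertices of $P$ span both an edge and a non-edge. Hence:

$(\dagger)$ The images of any three vertices of $P$ can be rearranged to create a defect among them.

\emph{Claim 1: from an outer defect, moves lead to a defect in $P$.} Complementing both graphs if necessary, let the defect be an edge $\{i,j\}$ of $G$. By Gallai's theorem, it suffices to transfer it to an edge $\{j,k\}$ with $i\not\sim k$. Let $i,j,k$ have images $x,y,w$, so that $x\not\sim y$. If $y\not\sim w$, nothing is needed. Otherwise move on $\{i,j\}$, which suffices if $x\not\sim w$. If $x\sim w$, move next on the defect $\{i,k\}$. The images are now $w,x,y$, and $\{j,k\}$ is a defect.

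\emph{Claim 2: all bijections with a defect in $P$ are connected by moves.} No proper module contains $P$. So we can grow $P$ to $V(G)$ by adding vertices that each have a neighbor and a non-neighbor among their predecessors. We prove the claim for each resulting set $W$ and every target graph of order $|W|$.

For $W=P$, write a bijection as the string of images along the path. A move exchanges two consecutive nonadjacent letters, or two nonconsecutive adjacent letters. Since $P$ is self-complementary, we may complement the target. It then has an isolated vertex, or is a perfect matching, or is a path.

An isolated letter slides freely. Two letters that are consecutive among the other three can be exchanged, by placing the isolated letter between them exactly when they are adjacent. So all strings are connected.

In the other two cases, orient each target edge from its earlier to its later letter. Strings with the same orientation are connected by moves of the first kind. Let the edges be $ab,cd$ or $ab,bc,cd$, and consider the moves
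\[
acbd\to bcad\to bdac\to adbc.
\]
For the matching, they visit all four orientations. For the path, they visit $(+,-,+)$, $(-,+,+)$, $(-,+,-)$, and $(+,+,-)$. Together with the reversed strings, they connect all six nonconstant orientations. The two constant orientations come only from isomorphisms, which have no defect.

Now add a vertex $v$ to $W$. For each $w$, the bijections with $v\mapsto w$ and a defect in $P$ are connected, by induction. Given $w\ne w'$, choose $r\in W$ with $A_{vr}\ne A'_{ww'}$. By $(\dagger)$, some bijection sends $v,r$ to $w,w'$ and has a defect in $P\setminus\{r\}$. The move on $\{v,r\}$ connects the classes of $w$ and $w'$. This proves Claim 2.

Fix a sign function on bijections. By the claims and (b), there is a constant $\kappa$ with $c=\kappa\sgn$ on all bijections that have an outer defect. If $\kappa\ne0$, all of these preserve colors. By $(\dagger)$, they can send any vertex to any vertex, so there is only one color. Thus, whatever $\kappa$ is, $c-\kappa\sgn$ satisfies (a)--(c).

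We may therefore assume that $c$ vanishes whenever there is an outer defect. Take the maximal modules as blocks, and choose images with nonzero sum. The blocks are isomorphic to their images, and some bijection with these images has no outer defect. Adjacency between two blocks is constant, so the block isomorphisms combine.\hfill\QED

\subsection{Completion of the Proof}
Start from the balanced measure $\mu-\mu'$. Applying $\sum_aR^1_{aa}$ and comparing masses gives $|U|=|U'|$. Replacing every opinion $a\ne0$ on $U$ by $0$ is admissible: on configurations with $q$ holders of $a$, it equals $(R^1_{a0})^q/q!$. Use this to set all opinions on $U$ to zero.

Choose $|U|$ distinct powers of two, larger than all stubborn opinions, as \emph{tokens}. Apply $R^1_{0a}$ once for each token $a$, and sum over the permutations of port names. A \emph{labeling} $\sigma$ assigns the port names bijectively to the ports and the tokens bijectively to $U$. We have shown that $\mathbf 1-\mathbf 1'$ is balanced, where $\mathbf 1$ and $\mathbf 1'$ are the counting measures on labelings.

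The following operators on labelings are restrictions of admissible operators.
\begin{enumerate}
\item Permutations of names and of tokens. Tokens $a,b$ are exchanged by $R^1_{0b}R^1_{ba}R^1_{a0}$.
\item Multiplication by $s_i(z)$, where $i$ carries a given label and $z$ is a stubborn opinion. Use $B^j_{zz}$ or Lemma~\ref{lem:ctrl}.
\item Multiplication by the adjacency between the holders of a name $j$ and a token $a$. This is $B^j_{aa}$.
\item The operators $J$ for two names or two tokens. For tokens $a,b$, apply $H$ and project onto the multiset in which both have become $g=(a+b)/2$. Then apply $R^1_{gb}R^1_{ga}$. Note that $g$ is not a token.
\end{enumerate}
Each gives a pair of matrices $K,K'$, one for each network, and the family of pairs is closed under transposition. For every product of these operators we have $\langle\mathbf 1,K\mathbf 1\rangle=\langle\mathbf 1',K'\mathbf 1'\rangle$. Hence $K\mathbf 1\mapsto K'\mathbf 1'$ defines a linear isometry on the span of these vectors. This span and its orthogonal complement are invariant. Extending by zero gives a matrix $\Psi$ with
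\[
\Psi K=K'\Psi,\qquad \Psi\mathbf 1=\mathbf 1'.
\]

By item 1, the entry $\Psi(\sigma',\sigma)$ is a function $c(\varphi)$ of $\varphi=(\sigma')^{-1}\sigma$. Put $c=0$ on bijections that do not send ports to ports. Then $\sum_\varphi c(\varphi)=1$.

Color each $i\in V\setminus\{o,h\}$ by $s_i$ and by whether it is a port. Item 2 gives condition (a) of Lemma~\ref{lem:swap}. By item 3, $c$ vanishes whenever a port and an agent of $U$ form a defect. For two ports or two agents of $U$, item 4 gives
\[
\bigl(A_{ij}-A'_{\varphi(i)\varphi(j)}\bigr)\bigl(c(\varphi)+c(\varphi\circ(i\,j))\bigr)=0.
\]
So (b) holds, and Lemma~\ref{lem:swap} gives a color-preserving isomorphism on $V\setminus\{o,h\}$. Extend it by $o\mapsto o'$ and $h\mapsto h'$. By Lemma~\ref{lem:red}, this is an isomorphism of networks.\hfill\QED

\section{Conclusion}\label{sec:concl}
In a connected gossip network with at least three regular agents and two disagreeing stubborn links, each regular agent's opinion history determines the network. Under the conditions of Theorem~\ref{thm:sbm}, agents can therefore recover their communities separately, at the threshold for an observed graph. The proof uses rare words and interpolation, and it gives no useful bound on the observation time. Whether polynomial time suffices for agentwise exact recovery when the stubborn agents treat both communities alike remains open.

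\end{document}
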